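\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\xn}{x_\natural}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\hub}{hub}
\DeclareMathOperator{\tr}{tr}

\title{Manifold Denoising in Two Jumps:\\ Test-Time Cost, Noise Threshold and Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point of a $d$-dimensional manifold $\M\subset\R^D$ of reach $\tau$ is observed in Gaussian noise of level $\sigma$. Wang et al.\ (2025) denoise it by a walk on a graph of landmarks. Their theorem assumes exact landmarks and tangent spaces, requires $\sigma\sqrt D\lesssim\tau$, and gives an operation count that is exponential in $d$. We replace the walk by two table lookups. Let $H$ be $d$ plus the logarithm of the covering number of $\M$ at scale $\tau$. Under the same hypotheses the cost falls to $O(DH)$, with tables of size polynomial in the number of landmarks, and the error equals the tangential part of the noise up to $O(\sigma^2d/\tau)$. We then weaken both hypotheses. The same accuracy is attained whenever $\sigma\sqrt H\lesssim\tau$, in any ambient dimension, with landmarks learned from noisy samples alone. Lower bounds show that this noise threshold is optimal in the worst case, that the leading term of the sample size is optimal up to logarithms and a factor $C^d$, and that $\sigma\sqrt D\approx\tau$ is where a single lookup at a data-independent address starts to need a superpolynomial table.
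\end{abstract}

\section{Introduction}

A learned denoiser is trained once and called many times, for instance at every step of a diffusion sampler or an iterative reconstruction method. Its cost per call matters as much as its accuracy. \emph{Manifold denoising} is a model in which both can be analyzed. We observe $x=\xn+z$, where $\xn$ lies on a $d$-dimensional manifold $\M\subset\R^D$ and $z\sim\mathcal N(0,\sigma^2I)$, and we want to reduce the error from $\sigma\sqrt D$ to $\sigma\sqrt d$.

Wang et al.\ \cite{wang} approach this problem through optimization on a graph of landmarks. Gradient steps follow the manifold, and extra edges, called tunnels, lead out of local minima. Their main theorem assumes an exact $\delta$-net of $\M$ with $\delta\lesssim\sigma\sqrt d$, exact tangent spaces, and $\sigma\sqrt D\le c\tau$, where $\tau$ is the reach. It gives error $O(\max\{\kappa,1\}\sigma\sqrt d)$ after
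\begin{equation}\label{eq:old}
O\Bigl(\bigl(D+e^{O(d)}\bigr)\,d\,\Bigl(\frac{\diam^2(\M)}{\epsilon_1\delta}+\frac1{\kappa\delta}\Bigr)+D\cdot\$(\M)\Bigr)
\end{equation}
operations. Here $\kappa$ bounds the curvature, $\epsilon_1$ is a stopping tolerance, and the vista number $\$(\M)$ bounds the number of tunnels at a landmark. The vista number can itself be exponential in $d$. Guarantees for landmarks learned from noisy data are left open in \cite{wang}.

We improve this theorem in four respects. Let $N(s)$ be, roughly, the number of balls of radius $s$ needed to cover $\M$, and let $H\approx d+\log N(\tau)$.
\begin{itemize}[leftmargin=*]
\item \textbf{Cost.} Under the hypotheses of \cite{wang}, $O(DH)$ operations suffice. There is no exponential term, no vista number and no dependence on $\delta$.
\item \textbf{Accuracy.} The error is $P_{\xn}z+O(\sigma^2d/\tau)$, where $P_{\xn}$ projects onto the tangent space at $\xn$. The leading term is the error of an oracle that is given the affine tangent plane.
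\item \textbf{Noise.} This accuracy holds whenever $\sigma\sqrt{\min\{H,D\}}\le c\tau$, so the noise may be far longer than the reach. In the worst case, no estimator can relax this condition by more than a constant.
\item \textbf{Learning.} If $\sigma\sqrt H\le c\tau$, the denoiser can be built from noisy samples. For error $O(\sigma\sqrt d)$, the leading term of the sample size is $C^dD\,N\bigl((\tau\sigma\sqrt d)^{1/2}\bigr)$, which is optimal up to the factor $C^d$.
\end{itemize}
Large noise has a computational price. When $\sigma\sqrt D\gg\tau$, we must either store a table of superpolynomial size or scan a coarse net of $\M$, and our training time is superpolynomial. We prove that this growth of the table is unavoidable for a lookup with a data-independent address.

\section{Relationship to the Literature}

The use of landmarks, tangent coordinates and tunnels for fast denoising comes from \cite{wang}. Shen et al.\ \cite{shen} later analyzed the learning of a landmark by local averaging. For $\sigma\sqrt D\lesssim\tau$, with further conditions on $D$ and $\sigma$, they obtain a point within $C\sigma\sqrt{d(1+\kappa\diam(\M)/\log D)}$ of $\M$.

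The closest learning result is that of Fefferman, Ivanov, Lassas and Narayanan \cite{filn}. They fit a manifold within Hausdorff distance $C\sigma^2d/\tau$, from a number of samples almost linear in $D$, provided that
\[
\sigma\sqrt{\min\bigl\{D,\ (C^dN(\tau))^{1+d/2}\bigr\}}\le c\,d^{-C}\tau .
\]
Our condition replaces $(C^dN(\tau))^{1+d/2}$ by $\log(C^dN(\tau))$ and has no factor $d^{-C}$. Our learner follows their outline of coarse discs, averages over fibres, and refined discs. They also produce a smooth manifold of controlled reach, which we do not.

Other work treats different regimes. Arbitrarily large noise is allowed in \cite{filn2} for manifolds that are enclosed, at each of their points, by a tangent ball. Projection onto an estimated convex hull \cite{convex} needs little regularity, but its error bound for data in the unit ball scales as $\sqrt\sigma$. The local averaging estimators of \cite{yao,liyao} reach errors $O(\sigma^2\log(1/\sigma))$ and $O(\sigma^2)$ for manifold fitting as $\sigma\to0$ with $\M$ and $D$ fixed.

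Our first lookup uses the classical method of bucketing a random projection \cite{im,kor}. Iwen and Maggioni \cite{iwen} combine a random projection with nearest neighbor search and a local affine model. Constant-factor guarantees of this kind locate $\xn$ only to within $O(\|z\|)=O(\sigma\sqrt D)$. Nearest neighbor search under larger noise is studied in \cite{aakk,ksw} for data in a low-dimensional linear subspace. Our lower bound on table size is in the spirit of the one-probe bounds of \cite{ptw}, and uses the Gaussian strong data processing inequality \cite{erkip}.

We borrow two more ideas for learning. The first step adapts the witness sets of list-decodable mean estimation \cite{dks} and the control of all subset means known as resilience \cite{scv}. The resulting threshold is the manifold analogue of the $\sqrt{\log k}$ separation threshold for mixtures of $k$ Gaussians \cite{rv}. The averaging step splits one Gaussian observation into two independent ones, as in \cite{pang,leiner}.

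\section{Problem Formulation}

Let $\M\subset\R^D$ be a smooth compact $d$-dimensional submanifold without boundary, with reach at least $\tau$. It need not be connected. Write $P_y$ for the orthogonal projector onto $T_y\M$, put $P_y^\perp=I-P_y$, and let $d_\M$ be the geodesic distance. Balls $B(y,s)$ are closed and Euclidean, and $\omega_d$ is the volume of the unit ball of $\R^d$. Fix a confidence parameter $t\ge1$ and define
\[
N(s)=\frac{\vol(\M)}{\omega_ds^d},\qquad H=d+t+\log(1+N(\tau)),\qquad H_*=\min\{H,D+t\},\qquad \lambda=1+\frac{\sigma^2D}{\tau^2}.
\]
For $s\le\tau/10$, the quantity $N(s)$ is the covering number of $\M$ up to a factor $C^d$ (Lemma~\ref{lem:geo}). The regime of \cite{wang} has $\lambda=O(1)$.

The \emph{test point} is $x=\xn+z$, with $\xn\in\M$ arbitrary and $z\sim\mathcal N(0,\sigma^2I)$. The \emph{training samples} are $x_i=y_i+z_i$ for $i\le n$, where $y_i\sim\mu$ and $z_i\sim\mathcal N(0,\sigma^2I)$ are all independent. We assume that $\mu$ has a density $f$ on $\M$ with
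\begin{equation}\label{eq:density}
A^{-d}\le\vol(\M)\,f\le A^d
\end{equation}
for a fixed $A\ge1$. No smoothness of $f$ is needed. The numbers $d,\sigma,\tau,A$ and $\vol(\M)$ are treated as known.

We count arithmetic operations on real numbers, including rounding. Tables are static dictionaries. By perfect hashing \cite{fks}, a key made of $k$ integers takes $O(k)$ words to store and $O(k)$ operations to look up. The letters $c,C$ denote positive absolute constants, except that they may depend on $A$ in statements about learning.

\section{Denoising and Table Lookup}

If $x$ is a noisy point near a landmark $p$, its $d$ tangent coordinates at $p$ already determine $\xn$ to within $O(\sigma\sqrt d)$. This holds throughout a ball of radius $c\tau$. A gradient step uses these coordinates only to choose a neighbor of $p$. We use them as an address and jump to the destination.

\paragraph{Challenge I: Finding the Chart.} Tangent coordinates are valid only locally. A random projection to $k$ dimensions is valid globally, but it multiplies the noise level by about $\sqrt{D/k}$. It is too noisy to give the final answer. With $k\approx\lambda H$, it is accurate enough to name a landmark within $c\tau$ of $\xn$.

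\paragraph{Challenge II: Learning When the Noise Exceeds the Reach.} For large $D$, the distance between two noisy samples says almost nothing about their clean points. However, the noise averages out over \emph{every} set of about $\lambda$ samples. We form all such averages and test which of them are close to $\M$.

\section{Traversing \texorpdfstring{$\M$}{M} in Two Jumps}

\begin{definition}[Accurate landmarks]
A finite set $Q\subset\R^D$, with a matrix $U_q\in\R^{D\times d}$ having orthonormal columns for each $q\in Q$, is \emph{$r$-accurate} if every point of $\M$ is within $r$ of $Q$, and each $q\in Q$ has an \emph{anchor} $\bar q\in\M$ with
\[
\|q-\bar q\|\le r^2/\tau,\qquad \|U_qU_q^T-P_{\bar q}\|\le r/\tau .
\]
\end{definition}

The anchors appear only in the analysis. An exact $\delta$-net with exact tangent spaces is $r$-accurate for every $r\ge\delta$, with $\bar q=q$.

\begin{definition}[Lookup network]
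Given $r$-accurate landmarks, set $\rho=\tau/600$ and build the following objects.

\textbf{Landmarks and hubs.} Replace $Q$ by a maximal $r$-separated subset. The hubs are a maximal $\rho$-separated subset $Q_0\subset Q$.

\textbf{Sketch.} If $H>D+t$, let $k=D$ and $G=I$. Otherwise let $k=\lceil C_0\lambda H\rceil$ for a large constant $C_0$, and let $G\in\R^{k\times D}$ have independent $\mathcal N(0,1/k)$ entries.

\textbf{Tunnels.} Tile $\R^k$ by a randomly shifted grid of cubes of diameter $\rho$. Put $R_0=\sqrt{r\tau}+4\sigma(\sqrt D+\sqrt t)$. For each cube that meets $\bigcup_{q\in Q}B(Gq,R_0)$, store a hub $p$ minimizing $\|Gp-b\|$, where $b$ is the center of the cube. Each such entry is a tunnel. Redraw the shift if the number of tunnels exceeds twice the bound \eqref{eq:cells} on its expectation.

\textbf{Charts.} For each hub $p$, tile $\R^d$ by cubes of diameter $r$. For each cube that meets $B(0,27\rho)$, store a landmark $q\in Q\cap B(p,27\rho)$ minimizing $\|U_p^T(q-p)-b\|$, where $b$ is the center of the cube.
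\end{definition}

\paragraph{Algorithm 1 (\texttt{TwoJumpTraversal}).} On input $x$:
\begin{enumerate}[label=\emph{Phase \Roman*.},leftmargin=6em,itemsep=0pt]
\item Read the hub $p$ stored for the cube containing $Gx$.
\item In the chart of $p$, read the landmark $q$ stored for the cube containing $U_p^T(x-p)$.
\item Output $\widehat x=q+U_qU_q^T(x-q)$.
\end{enumerate}
If either entry is missing, output $x$.

\section{Learning the Landmarks}\label{sec:learn}

Fix a target scale $r$. Set $\epsilon=10^{-4}$, $\rho_1=\epsilon^2\tau$, $\alpha=\rho_1/43$, and
\[
J=\lceil4^dN(\alpha)\rceil,\qquad m=\Bigl\lceil\frac{4\sigma^2D}{\alpha^2}\Bigr\rceil,\qquad n_1=m\bigl\lceil8(J+t)(2A)^dN(\alpha)\bigr\rceil,\qquad \beta=\frac1{4(2A)^dN(r)} .
\]
Step 1 uses $n_1$ samples, and Step 3 uses the other $n_2=n-n_1$.

\paragraph{Step 1: A Coarse Net.} Let $\mathcal L$ be the set of means of all $m$-element subsets of the first $n_1$ samples. Accept $a\in\mathcal L$ if there are weights $w_i\in[0,1]$ with
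\begin{equation}\label{eq:lp}
\sum_iw_i=2Jm,\qquad \sum_iw_i\,\mathbf 1\Bigl\{\Bigl\langle x_i-a,\frac{a'-a}{\|a'-a\|}\Bigr\rangle>4\alpha\Bigr\}\le m\quad\text{for all }a'\in\mathcal L\setminus\{a\}.
\end{equation}
This is a linear program. Let $Q_1$ be a maximal $40\alpha$-separated set of accepted points.

\paragraph{Step 2: Coarse Frames.} For $p\in Q_1$, apply the procedure of Lemma~\ref{lem:subspace}, with tolerance $6\epsilon$, to the set $W_p=\{(p'-p)/(\epsilon\tau):p'\in Q_1\cap B(p,\epsilon\tau)\}$. Call the resulting frame $V_p\in\R^{D\times d}$.

\paragraph{Step 3: Fine Landmarks.} For each remaining sample, draw $g_i\sim\mathcal N(0,\sigma^2I)$ and form $x_i'=x_i+g_i$ and $x_i''=x_i-g_i$. These are two copies of $y_i$ with independent noise. Let $\hub(x')$ be the point of $Q_1$ nearest to $x'$. Tile $\R^d$ by cubes of diameter $r$, and consider all pairs $(p,b)$ where $p\in Q_1$ and $b$ is the center of a cube that meets $B(0,\rho_1)$. The pair \emph{selects} sample $i$ if
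\[
\|\hub(x_i')-p\|\le7\rho_1\qquad\text{and}\qquad\|V_p^T(x_i'-p)-b\|\le5r .
\]
Each pair that selects at least $n_2\beta$ samples contributes one landmark to $Q$: the mean of the $x_i''$ over these samples.

\paragraph{Step 4: Fine Frames.} Let $R=24r_1$, where $r_1=Cr$ is given by Lemma~\ref{lem:fine}. For $q\in Q$, put $V=V_{\hub(q)}$ and find $F\in\R^{D\times d}$ such that
\begin{equation}\label{eq:socp}
\|w-FV^Tw\|\le3R^2/\tau\qquad\text{for all }w\in(Q\cap B(q,R))-q .
\end{equation}
Let $U_q$ be an orthonormal basis of the range of $F$.

\section{Theoretical Analysis}

\paragraph{Main Result.} We first analyze traversal with given landmarks, which is the setting of \cite{wang}.

\begin{theorem}[Traversal]\label{thm:main}
Suppose that $\sigma\sqrt{H_*}\le c\tau$ and $\sigma\sqrt d\le r\le c\tau$, and that $r$-accurate landmarks are given. With probability at least $1-e^{-t}$ over its construction, the lookup network has the following properties.

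\textbf{Accuracy.} For every $\xn\in\M$, with probability at least $1-4e^{-t}$ over $z$, the landmark $q$ and the output $\widehat x$ of Algorithm 1 satisfy
\begin{equation}\label{eq:main}
d_\M(\bar q,\xn)\le C\bigl(r+\sigma\sqrt{d+t}\bigr),\qquad
\|\widehat x-\xn-P_{\xn}z\|\le C\,\frac{r^2+\sigma^2(d+t)}{\tau}.
\end{equation}

\textbf{Time.} Algorithm 1 uses $O(\lambda DH_*)$ operations.

\textbf{Size.} There are at most $C^dN(r)$ landmarks and chart entries, and at most $C^dN(r)(2\lambda)^{C\lambda H_*}$ tunnels. If $r\le\eta^2\tau$ and $\sigma\sqrt{D+t}\le\eta\tau$ for some $\eta\le1$, there are at most $C^dN(r)\exp(C\eta^{2/3}H_*)$ tunnels.

Alternatively, discard the sketch and the tunnels, and let Phase I scan for the hub nearest to $x$. The accuracy statement is unchanged, and the time is at most $C^dN(\tau)D$.
\end{theorem}

\paragraph{Interpretation.} Take $t=d$ and $r=\sigma\sqrt d$. The hypotheses of \cite{wang} then imply ours, up to the value of the numerical constant $c$, and $\lambda\le2$. The first bound in \eqref{eq:main} is their conclusion without the factor $\max\{\kappa,1\}$. The second identifies the leading term of the error, whose mean square is exactly $d\sigma^2$. The time is $O(DH)$, and $H\le Cd\,\diam(\M)/\tau$. Up to a constant this time never exceeds \eqref{eq:old}, and it is smaller by a factor of order at least $\tau/\delta$ whenever $\epsilon_1\le\diam(\M)$ (Lemma~\ref{lem:compare}). The number of tunnels is polynomial in the number of landmarks, and nearly linear in it, up to $C^d$, when $\eta$ is small.

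A much coarser net suffices for error $O(\sigma\sqrt d)$. By \eqref{eq:main} we may take $r_\star=(\tau\sigma\sqrt d)^{1/2}$. The number of landmarks then grows as $\sigma^{-d/2}$, whereas a $\delta$-net grows at least as $\sigma^{-d}$.

\paragraph{Learning from Noisy Samples.} The next theorem supplies the input to Theorem~\ref{thm:main}.

\begin{theorem}[Learning]\label{thm:learn}
Assume \eqref{eq:density}, $\sigma\sqrt H\le c\tau$ and $\sigma\sqrt d\le r\le c\tau$. Put $L=H+d\log(\tau/r)$. If
\begin{equation}\label{eq:n}
n\ge C^d\Bigl[N(r)\Bigl(L+(D+L)\frac{\sigma^2\tau^2}{r^4}\Bigr)+\lambda N(\tau)\bigl(N(\tau)+t\bigr)\Bigr],
\end{equation}
then with probability at least $1-3e^{-t}$ the method of Section~\ref{sec:learn} returns $Cr$-accurate landmarks. Its running time is polynomial in $n$, $D$ and $e^{\lambda H}$. In particular, Theorem~\ref{thm:main} applies, at scale $Cr$, to a network built from noisy samples alone.
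\end{theorem}

\paragraph{Optimality.} Let $\mathfrak M(H_0)$ be the class of connected compact $d$-manifolds in $\R^D$ with reach at least $\tau$ and $\log(1+N(\tau))\le H_0$. A \emph{lookup scheme of size $S$} has two parts. The first is an address map $\R^D\to\{1,\dots,S\}$, possibly random, chosen independently of $\M$. The second is a table of $S$ points of $\R^D$, which may depend arbitrarily on $\M$ and on the address map.

\begin{theorem}[Lower bounds]\label{thm:lower}
In (a) and (b), let $Cd\le H_0\le D/C$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \textbf{Noise.} If $\sigma\sqrt{H_0}\ge C\tau$, there is $\M\in\mathfrak M(H_0)$ on which every estimator, even one that knows $\M$, has $\PP(\|\widehat x-\xn\|>\tau)\ge1/2$ for some $\xn\in\M$.
\item \textbf{Table size.} Suppose that for all $\M\in\mathfrak M(H_0)$ and $\xn\in\M$, the entry of a lookup scheme at the address of $x$ is within $\tau$ of $\xn$ with probability at least $2/3$. Then $\log S\ge c\lambda H_0$.
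\item \textbf{Samples.} Let $\M_0\subset\R^{\lceil D/2\rceil}$ be any compact $d$-manifold of reach at least $4\tau$, and put $N_0(r)=\vol(\M_0)/(\omega_dr^d)$. Suppose that $r\le\tau/10$, $r^4\le D\sigma^2\tau^2$ and
\[
n\le2^{-d}N_0(r)\,D\sigma^2\tau^2/r^4 .
\]
For every denoiser trained on $n$ samples, there are a manifold $\M\subset\R^D$ of reach at least $\tau$ with $N_0(r)\le N(r)\le2N_0(r)$, a density satisfying \eqref{eq:density} with $A=2$, and a point $\xn\in\M$, such that $\|P_{\xn}^\perp(\widehat x-\xn)\|\ge cr^2/\tau$ with probability at least $1/3$.
\end{enumerate}
\end{theorem}

At $\sigma\sqrt{H_0}=C\tau$, the error in (a) exceeds $\sigma\sqrt d$ by a factor of order $\sqrt{H_0/d}$, which is unbounded. So the noise condition of Theorem~\ref{thm:main} cannot be weakened in general. Phase I becomes a lookup scheme once its cubes are hashed at random into a table of comparable size. For $r\asymp\tau$ and $t\asymp d$, part (b) therefore matches the logarithm of our tunnel count up to a factor $O(\log2\lambda)$. Part (c) matches the first term of \eqref{eq:n} up to $C^dL$, and up to $C^d$ when $r=r_\star$ and $D\ge L$. The second term of \eqref{eq:n} is at most the first once $(\tau/r)^d\ge N(\tau)+t$.

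\section{Conclusions}

Two noise thresholds govern this problem. Up to $\sigma\sqrt D\approx\tau$, two lookups in tables of polynomial size denoise a point in $O(DH)$ operations. Up to $\sigma\sqrt H\approx\tau$, the same accuracy is attainable and can be learned from noisy data. Beyond that it is impossible in the worst case.

Several questions remain. Our learner is a batch method with large constants, and we have not tested it numerically. We do not analyze the online rule of \cite{wang}. We do not know whether training can be done in polynomial time for all $\sigma\sqrt H\le c\tau$, or whether the term $\lambda N(\tau)^2$ in \eqref{eq:n} is needed. Theorem~\ref{thm:lower}(b) does not cover schemes with many lookups or data-dependent addresses.

\appendix

\section{Main Claims}

Standard facts about reach and Gaussian vectors are collected in Appendix~\ref{app:support}. In every proof the constant $c$ in the hypotheses is chosen last, so $r/\tau$ and $\sigma\sqrt{H_*}/\tau$ are as small as we need. In Appendices A--D we write $y=\xn$ and set
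\[
\nu=C_1\sigma\sqrt{d+t},\qquad \ell=10r+4\nu,
\]
where $C_1$ is a large constant. Since $d+t\le H_*$, we may assume $\ell\le\rho$.

After thinning, every point of $\M$ is within $2r$ of a landmark and within $2\rho$ of a hub. Anchors of landmarks are $r/2$-separated, and anchors of hubs are $\rho/2$-separated. Lemma~\ref{lem:geo}(c) gives
\begin{equation}\label{eq:sizes}
|Q|\le8^dN(r),\qquad |Q_0|\le8^dN(\rho)\le e^{CH}.
\end{equation}
The next three propositions hold under the hypotheses of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:I}
The number of tunnels is as stated in Theorem~\ref{thm:main}. With probability at least $1-e^{-t}$, the sketch has the following property. For every $y\in\M$, with probability at least $1-2e^{-t}$ over $z$, Phase I finds a hub $p$ with $\|p-y\|\le26\rho$. The same guarantee holds for the hub nearest to $x$.
\end{proposition}

\begin{proposition}\label{prop:II}
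Fix $y\in\M$. With probability at least $1-e^{-t}$, for every hub $p$ with $\|p-y\|\le26\rho$, Phase II started at $p$ finds a landmark $q$ with $\|\bar q-y\|\le\ell$.
\end{proposition}

\begin{proposition}\label{prop:III}
Fix $y\in\M$. With probability at least $1-e^{-t}$, for every landmark $q$ with $\|\bar q-y\|\le\ell$, Phase III started at $q$ gives $\|\widehat x-y-P_yz\|\le C\ell^2/\tau$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The three propositions, a union bound and Fact~\ref{fact:reach}(c) give \eqref{eq:main}. Propositions~\ref{prop:II} and~\ref{prop:III} are uniform over the starting point, so it does not matter that $p$ and $q$ depend on $z$.

Phase I costs $O(Dk)$ with $k\le C\lambda H_*$. Phases II and III cost $O(Dd)$. A scan of the hubs costs $O(D|Q_0|)$. By Lemma~\ref{lem:geo}(d), each chart has at most $(C\rho/r)^d$ entries. By \eqref{eq:sizes}, all charts together have at most $C^dN(r)$ entries.
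\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
We have $m\le C\lambda$, so $n_1\le C^d\lambda N(\tau)(N(\tau)+t)$. Thus \eqref{eq:n} leaves enough samples for Lemma~\ref{lem:fine}. Lemmas~\ref{lem:coarse}, \ref{lem:frames}, \ref{lem:fine} and~\ref{lem:tangent} analyze Steps 1--4 in turn, and their failure probabilities sum to $3e^{-t}$. They show that the output is $48R$-accurate, with $R\le Cr$.

The list $\mathcal L$ has size at most $e^{CmH}\le e^{C\lambda H}$. All other sets that we enumerate have size polynomial in $n$. The optimization problems are linear, semidefinite or second-order cone feasibility problems. The last two kinds need only be solved with their tolerances relaxed by a constant factor, which affects only constants. This gives the running time.
\end{proof}

\section{Phase I Analysis}

\begin{lemma}\label{lem:sketch}
With probability at least $1-e^{-t}$, the following hold for all hubs $p,p'$, all $q\in Q$ and all $y\in\M$.
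\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\|G(p-p')\|\ge\frac12\|p-p'\|$.
\item If $\|y-p\|\le2\rho$, then $\|G(y-p)\|\le4\rho$.
\item If $\|y-q\|\le2r$, then $\|G(y-q)\|\le\sqrt{r\tau}$.
\item $\|G\|\le2+\sqrt{D/k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All four are clear if $G=I$. Otherwise $k\ge C_0H$, and Fact~\ref{fact:gauss}(b) gives (iv). The normalized differences of hubs form a set of size $e^{CH}$, which has Gaussian width at most $C\sqrt H$. So Fact~\ref{fact:gauss}(c) gives (i) when $C_0$ is large.

For $q\in Q$ and $s\in\{2r,2\rho\}$, consider $S=(\M\cap B(q,s))-q$. By Lemma~\ref{lem:geo}(c), for $s'\le s$ it can be covered by $(Cs/s')^d$ balls of radius $s'$. Dudley's inequality gives $w(S)\le Cs\sqrt d$. Hence, with probability at least $1-2e^{-u}$,
\[
\sup_{v\in S}\|Gv\|\le s\bigl(1+C\sqrt{(d+u)/k}\bigr).
\]
Taking $s=2\rho$ and $u=CH$, a union bound over hubs gives (ii). Taking $s=2r$ and $u=CH+d\log(\tau/r)$, a union bound over landmarks gives the bound $2r(2+\sqrt{\log(\tau/r)})\le\sqrt{r\tau}$. This is (iii).
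\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:I}]
\emph{Number of tunnels.} Put $\vartheta=R_0/\rho$ and rescale so that the cubes have side $1$. For a uniform shift, the expected number of cubes meeting one of the balls is the volume of $[0,1]^k+B(0,\vartheta\sqrt k)$. For any $a>0$ this volume is at most
\[
e^{a\vartheta^2k}\int_{\R^k}e^{-a\dist(v,[0,1]^k)^2}\,dv=\bigl(e^{a\vartheta^2}(1+\sqrt{\pi/a})\bigr)^k .
\]
Choose $a=\vartheta^{-2}$ or $a=\vartheta^{-4/3}$. The expected number of tunnels is then at most
\begin{equation}\label{eq:cells}
|Q|\,\min\bigl\{(e+2e\vartheta)^k,\ \exp(3k\vartheta^{2/3})\bigr\}.
\end{equation}
By Markov's inequality, each shift is kept with probability at least $1/2$. We always have $\vartheta\le C\sqrt\lambda$ and $k\le C\lambda H_*$, which gives the first bound in the theorem. Under the additional hypothesis, $\vartheta\le C\eta$ and $k\le CH_*$, which gives the second.

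\emph{The entry exists.} Fix $G$ as in Lemma~\ref{lem:sketch}. By (iv), $\|G\|_F\le\sqrt{\min\{k,D\}}\,\|G\|\le3\sqrt D$. Also $\|G\|\sqrt{2t}\le3\sqrt t+\sqrt D$, because either $G=I$ or $k\ge2t$. By Fact~\ref{fact:gauss}(a), with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:Gz}
\|Gz\|\le4\sigma(\sqrt D+\sqrt t).
\end{equation}
Together with (iii), this puts $Gx$ within $R_0$ of some $Gq$. So its cube has an entry.

\emph{The entry is close.} Fix a hub $p_0$ within $2\rho$ of $y$. We claim that, outside a further event of probability $e^{-t}$,
\begin{equation}\label{eq:dir}
\ip{G(p-p_0)}{Gz}\le\rho\,\|G(p-p_0)\|\qquad\text{for every hub }p .
\end{equation}
If $H>D+t$, this follows from \eqref{eq:Gz} and $\sigma\sqrt{D+t}\le c\tau$. Otherwise, note that the left side is Gaussian with standard deviation at most $\sigma\|G\|\,\|G(p-p_0)\|$. A union bound over the $e^{CH}$ hubs gives \eqref{eq:dir}, because
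\[
C\sigma\|G\|\sqrt H\le C\sigma\sqrt H+C\sigma\sqrt{D/(C_0\lambda)}\le C\sigma\sqrt H+C\tau/\sqrt{C_0}\le\rho .
\]
Let $b$ be the center of the cube containing $Gx$, let $p$ be its entry, and put $v=G(p-p_0)$. By (ii), $\|b-Gp_0-Gz\|\le5\rho$. Since $\|Gp-b\|\le\|Gp_0-b\|$,
\[
\|v\|^2\le2\ip v{b-Gp_0}\le12\rho\|v\| .
\]
By (i), $\|p-p_0\|\le24\rho$, so $\|p-y\|\le26\rho$. For the hub nearest to $x$, repeat this paragraph with $G=I$ and $b=x$.
\end{proof}

\section{Phase II Analysis}

\begin{proof}[Proof of Proposition~\ref{prop:II}]
The hubs within $26\rho$ of $y$ have $\rho/2$-separated anchors in $B(y,27\rho)$. By Lemma~\ref{lem:geo}(c), there are at most $C^d$ of them. By Fact~\ref{fact:gauss}(a), with probability at least $1-e^{-t}$ all of them satisfy $\|U_p^Tz\|\le\nu$.

Fix such a hub. Then $\|U_p^T(x-p)\|\le27\rho$, so the chart entry $q$ exists. The center $b$ of its cube satisfies $\|b-U_p^T(y-p)\|\le r+\nu$. Some landmark is within $2r$ of $y$, and this landmark lies in $B(p,27\rho)$. By the choice of $q$, we get $\|U_p^T(q-p)-b\|\le3r+\nu$. Therefore
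\[
\|U_p^T(\bar q-y)\|\le r^2/\tau+(3r+\nu)+(r+\nu)\le5r+2\nu .
\]
Both $\bar q$ and $y$ lie in $B(\bar p,\tau/10)$. Lemma~\ref{lem:geo}(a) gives $\|\bar q-y\|\le10r+4\nu=\ell$.
\end{proof}

\section{Phase III Analysis}

\begin{proof}[Proof of Proposition~\ref{prop:III}]
Write $\Pi_q=U_qU_q^T$. Then
\[
\widehat x-y-P_yz=-(I-\Pi_q)(y-q)+(\Pi_q-P_y)z .
\]
By Fact~\ref{fact:reach}(a), the first term has norm at most
\[
\|q-\bar q\|+\|P_{\bar q}^\perp(y-\bar q)\|+\|\Pi_q-P_{\bar q}\|\,\ell\le(r^2+\ell^2/2+r\ell)/\tau\le\ell^2/\tau .
\]
The matrix $\Pi_q-P_y$ has rank at most $2d$. By Fact~\ref{fact:reach}(b), its norm is at most $(r+2\ell)/\tau\le3\ell/\tau$. By Lemma~\ref{lem:geo}(c) and $r\ge\sigma\sqrt d$, the number of landmarks under consideration is at most
\[
(24\ell/r)^d\le\bigl(C\sqrt{1+t/d}\bigr)^d\le e^{C(d+t)} .
\]
By Fact~\ref{fact:gauss}(a) and a union bound, with probability at least $1-e^{-t}$ all of them satisfy $\|(\Pi_q-P_y)z\|\le C(\ell/\tau)\sigma\sqrt{d+t}\le C\ell^2/\tau$.
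\end{proof}

\section{Learning Analysis}

In this section the hypotheses of Theorem~\ref{thm:learn} are in force, and $\bar p$ denotes the point of $\M$ nearest to $p$. By \eqref{eq:density} and Lemma~\ref{lem:geo}(b),
\begin{equation}\label{eq:mass}
\frac{(2A)^{-d}}{N(s)}\le\mu(B(y,s))\le\frac{(2A)^d}{N(s)}\qquad(y\in\M,\ s\le\tau/10).
\end{equation}

\begin{lemma}[Coarse net]\label{lem:coarse}
With probability at least $1-2e^{-t}$, the Hausdorff distance between $Q_1$ and $\M$ is at most $\rho_1$, and $|Q_1|\le C^dN(\tau)$.
\end{lemma}

\begin{proof}
Let $\{o_j\}$ be a maximal $\alpha$-separated subset of $\M$. The balls $B_j=B(o_j,\alpha)$ cover $\M$, and there are at most $J$ of them. By \eqref{eq:mass}, the expected number of clean points $y_i$ in each ball is at least $8(J+t)m$. By Chernoff's bound, every ball contains at least $2Jm$ of them, except with probability $Je^{-(J+t)}\le e^{-t}$.

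The number of $m$-element subsets is at most $(en_1/m)^m\le e^{CmH}$. By Fact~\ref{fact:gauss}(a), except with probability $e^{-t}$, every such subset $S$ satisfies
\[
\Bigl\|\frac1m\sum_{i\in S}z_i\Bigr\|\le\sigma\sqrt{D/m}+C\sigma\sqrt H\le\alpha .
\]
Assume both events. The second implies that
\begin{equation}\label{eq:few}
\text{for every unit vector $v$, fewer than $m$ samples have }\ip{z_i}v>\alpha .
\end{equation}
Averaging $m$ samples with $y_i\in B_j$ gives a point $a_j\in\mathcal L$ with $\|a_j-o_j\|\le2\alpha$.

\emph{Each $a_j$ is accepted.} Put weight $1$ on $2Jm$ samples with $y_i\in B_j$. For these samples, $\ip{x_i-a_j}v\le3\alpha+\ip{z_i}v$ for every unit $v$. So \eqref{eq:few} gives \eqref{eq:lp}.

\emph{Each accepted point is close to $\M$.} Let $a$ be accepted. For some $j$, the samples with $y_i\in B_j$ have total weight at least $2m$. Suppose that $\|a_j-a\|>8\alpha$, and let $v=(a_j-a)/\|a_j-a\|$. By \eqref{eq:few} applied to $-v$, all but at most $m-1$ of these samples satisfy
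\[
\ip{x_i-a}v=\|a_j-a\|+\ip{y_i-a_j}v+\ip{z_i}v>8\alpha-3\alpha-\alpha=4\alpha .
\]
Their weight exceeds $m$, which contradicts \eqref{eq:lp} for $a'=a_j$. Hence $\dist(a,\M)\le10\alpha$.

Every point of $\M$ is within $3\alpha$ of some $a_j$, and so within $43\alpha=\rho_1$ of $Q_1$. The points $\bar p$ for $p\in Q_1$ are $20\alpha$-separated, so Lemma~\ref{lem:geo}(c) bounds $|Q_1|$.
\end{proof}

From now on we condition on the first $n_1$ samples and assume the conclusion of Lemma~\ref{lem:coarse}. The next lemma recovers a subspace in operator norm with no loss depending on $d$. Such a loss would enter the noise threshold.

\begin{lemma}\label{lem:subspace}
Let a finite set $W\subset\R^D$ be within Hausdorff distance $\zeta\le1/100$ of the unit ball of an unknown $d$-dimensional subspace $T$. From $W$ and $\zeta$ one can compute an orthonormal frame $V$ with $\|VV^T-P_T\|\le36\zeta$, by convex programs of size polynomial in $|W|$, $D$ and $2^d$.
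\end{lemma}

\begin{proof}
Find a symmetric $X$ with $0\preceq X\preceq I$, $\tr X\le d$, and $w^T(I-X)w\le\zeta^2$ for all $w\in W$. The matrix $P_T$ is feasible. Each unit $v\in T$ is within $\zeta$ of $W$, so $\|(I-X)^{1/2}v\|\le2\zeta$. Let $Y$ be spanned by the eigenvectors of $X$ with eigenvalue at least $1/2$. Then $\dim Y\le2d$ and $P_Y^\perp\preceq2(I-X)$. Hence $\|P_Y^\perp P_T\|\le3\zeta$, and $\|P_YP_TP_Y-P_T\|\le6\zeta$.

For a unit vector $v$, the number $\psi(v)=\max_{w\in W}\ip wv$ is within $\zeta$ of $\|P_Tv\|$. So $|\psi(v)^2-v^TP_Tv|\le3\zeta$. Take a $1/4$-net of the unit sphere of $Y$ with at most $C^d$ points. Find a symmetric $Z=P_YZP_Y$ with $|v^TZv-\psi(v)^2|\le3\zeta$ on the net. The matrix $P_YP_TP_Y$ is feasible.

The norm of a symmetric operator is at most twice the largest absolute value of its quadratic form on a $1/4$-net. So $\|Z-P_YP_TP_Y\|\le12\zeta$, and $\|Z-P_T\|\le18\zeta$. Let $V$ hold the top $d$ eigenvectors of $Z$. By Weyl's inequality, $\|VV^T-Z\|\le18\zeta$.
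\end{proof}

\begin{lemma}[Coarse frames]\label{lem:frames}
For every $p\in Q_1$, we have $\|V_pV_p^T-P_{\bar p}\|\le1/20$.
\end{lemma}

\begin{proof}
Put $s=\epsilon\tau$, so that $\rho_1=s^2/\tau=\epsilon s$. For $p'\in Q_1\cap B(p,s)$, Fact~\ref{fact:reach}(a) gives
\[
\|P_{\bar p}^\perp(p'-p)\|\le2\rho_1+(s+2\rho_1)^2/(2\tau)\le3\epsilon s .
\]
Conversely, let $v\in T_{\bar p}\M$ with $\|v\|\le(1-3\epsilon)s$. By Fact~\ref{fact:reach}(c), $\bar p+v$ is within $\rho_1/2$ of $\M$. So some $p'\in Q_1$ has $\|p'-p-v\|\le3\epsilon s$, and this $p'$ lies in $B(p,s)$. Thus $W_p$ is within Hausdorff distance $6\epsilon$ of the unit ball of $T_{\bar p}\M$. Lemma~\ref{lem:subspace} gives error at most $216\epsilon\le1/20$.
\end{proof}

\begin{lemma}[Fine landmarks]\label{lem:fine}
Suppose that $n_2\beta\ge C\bigl(L+(D+L)\sigma^2\tau^2/r^4\bigr)$. There is $r_1=Cr$ such that, with probability at least $1-e^{-t}$, every point of $\M$ is within $r_1$ of $Q$ and every point of $Q$ is within $r_1^2/\tau$ of $\M$.
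\end{lemma}

\begin{proof}
For a generic sample write $x'=y+z'$ and $x''=y+z''$. The vectors $y,z',z''$ are independent, and $z',z''\sim\mathcal N(0,2\sigma^2I)$. There are at most $C^dN(r)\le e^{CL}$ pairs $(p,b)$.

\emph{A tail bound for $\hub$.} Fix $y$, and take $p_0\in Q_1$ within $\rho_1$ of $y$. If $\hub(x')=p'\ne p_0$ and $v=(p'-p_0)/\|p'-p_0\|$, then
\[
\|p'-p_0\|\le2\ip v{x'-p_0}\le2\rho_1+2\ip v{z'} .
\]
So for $s\ge5\rho_1$, the event $\|\hub(x')-y\|\ge s$ forces $\ip v{z'}\ge s/5$ for one of at most $|Q_1|$ fixed unit vectors. Since $|Q_1|\le e^{CH}$ and $\sigma\sqrt H\le c\tau$,
\begin{equation}\label{eq:hubtail}
\PP\bigl(\|\hub(x')-y\|\ge s\mid y\bigr)\le|Q_1|e^{-s^2/(100\sigma^2)}\le e^{-s^2/(200\sigma^2)}\qquad(s\ge5\rho_1).
\end{equation}

\emph{Distant points are rarely selected.} Fix a pair $(p,b)$. Let $y_*$ minimize $\|V_p^T(y-p)-b\|$ over $y\in\M\cap B(\bar p,\tau/10)$, and put $\Delta=\|y-y_*\|$. We claim that, with $\theta=10^{-4}$,
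\begin{equation}\label{eq:select}
\PP(\text{selected}\mid y)\le e^{-3\theta\Delta^2/\sigma^2}\qquad\text{whenever }\Delta\ge40r .
\end{equation}
If $y\in B(\bar p,\tau/10)$, then Lemma~\ref{lem:geo}(a) and the choice of $y_*$ give
\begin{equation}\label{eq:ystar}
\Delta\le2\|V_p^T(y-y_*)\|\le4\|V_p^T(y-p)-b\| .
\end{equation}
Selection then forces $\|V_p^Tz'\|\ge\Delta/4-5r\ge\Delta/8$. Since $\sigma\sqrt{2d}\le\Delta/16$, Fact~\ref{fact:gauss}(a) bounds the probability by $e^{-\Delta^2/(1024\sigma^2)}$. If $y\notin B(\bar p,\tau/10)$, then $\Delta\le2\|y-\bar p\|$, and selection forces
\[
\|\hub(x')-y\|\ge\|y-\bar p\|-8\rho_1\ge\max\{\Delta/4,\,5\rho_1\}.
\]
By \eqref{eq:hubtail}, the probability is at most $e^{-\Delta^2/(3200\sigma^2)}$. This proves \eqref{eq:select}.

\emph{Mass grows slowly.} For a large constant $K\ge40$,
\begin{equation}\label{eq:growth}
\mu(B(y_*,2s))\le\beta e^{\theta s^2/\sigma^2}\qquad(s\ge Kr).
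\end{equation}
Indeed, if $s\le\tau/20$, then \eqref{eq:mass} bounds the left side by $4\beta(8A^2s/r)^d$, while $s^2/\sigma^2\ge d(s/r)^2$. If $s>\tau/20$, the right side is at least $1$, because
\[
\log(1/\beta)\le CH+d\log(\tau/r)\le CH+\sqrt d\,\tau/\sigma\le(Cc^2+c)\,\tau^2/\sigma^2 .
\]

\emph{The selected points are concentrated.} Let $\Xi=(\Delta^2/\sigma^2)\mathbf 1\{\text{selected and }\Delta>Kr\}$. Apply \eqref{eq:select} and \eqref{eq:growth} on the shells $2^jKr<\Delta\le2^{j+1}Kr$. Since $r\ge\sigma$ and $K$ is large,
\[
\E e^{\theta\Xi}\le1+\int_{\Delta>Kr}e^{-2\theta\Delta^2/\sigma^2}\,d\mu\le1+\beta\sum_{j\ge0}e^{-\theta4^jK^2}\le1+\beta .
\]
By Markov's inequality, $\theta\sum_i\Xi_i\le2n_2\beta$ except with probability $e^{-n_2\beta}$. By a union bound this holds for all pairs, except with probability $e^{-t}/3$. For each pair that selects at least $n_2\beta$ samples, the mean of $\Delta^2$ over those samples is then at most $K^2r^2+2\sigma^2/\theta\le Cr^2$.

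Let $\tilde y$ be the mean of their clean points. We have $\|\tilde y-y_*\|\le Cr$. Averaging Fact~\ref{fact:reach}(a) gives $\|P_{y_*}^\perp(\tilde y-y_*)\|\le Cr^2/\tau$. Fact~\ref{fact:reach}(c) now gives $\dist(\tilde y,\M)\le Cr^2/\tau$.

\emph{The noise averages out.} Selection is independent of the $z_i''$. Conditionally on all $y_i$ and $z_i'$, the landmark $q$ of the pair is therefore Gaussian with mean $\tilde y$ and covariance at most $2\sigma^2I/(n_2\beta)$. Except with probability $e^{-t}/3$, all landmarks satisfy
\[
\|q-\tilde y\|\le C\sigma\sqrt{(D+L)/(n_2\beta)}\le r^2/\tau .
\]
Thus $\dist(q,\M)\le Cr^2/\tau$ and $\|q-y_*\|\le Cr$.

\emph{Coverage.} Given $y_0\in\M$, take $p\in Q_1$ within $\rho_1$ of $y_0$. Let $b$ be the center of the cube containing $V_p^T(y_0-p)$. A sample with $y\in B(y_0,r)$ is selected by $(p,b)$ if $\|V_p^Tz'\|\le3r$ and $\|\hub(x')-y\|\le5\rho_1$. The first condition fails with probability at most $2/9$, by Markov's inequality. The second fails with probability at most $1/4$, by \eqref{eq:hubtail}. By \eqref{eq:mass}, the pair selects each sample with probability at least $2\beta$.

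By Chernoff's bound, any pair with this property contributes a landmark, except with probability $e^{-n_2\beta/4}$. So all such pairs do, except with probability $e^{-t}/3$. Finally, \eqref{eq:ystar} gives $\|y_0-y_*\|\le4r$, so the landmark of $(p,b)$ is within $Cr$ of $y_0$.
\end{proof}

\begin{lemma}[Fine frames]\label{lem:tangent}
On the event of Lemma~\ref{lem:fine}, problem \eqref{eq:socp} is feasible for every $q\in Q$, and any solution gives $\|U_qU_q^T-P_{\bar q}\|\le48R/\tau$.
\end{lemma}

\begin{proof}
Put $T=T_{\bar q}\M$, $W=(Q\cap B(q,R))-q$ and $h=R^2/\tau$. We may assume $h\le r_1$. For $p=\hub(q)$ we have $\|\bar p-\bar q\|\le3\rho_1$. So $\|VV^T-P_{\bar q}\|\le1/10$, by Lemma~\ref{lem:frames} and Fact~\ref{fact:reach}(b). Hence $V^T|_T$ has an inverse $F_0:\R^d\to T$, and $\|a\|\le\|F_0a\|\le2\|a\|$ for all $a$.

For $w\in W$, Fact~\ref{fact:reach}(a) gives $\|P_{\bar q}^\perp w\|\le2r_1^2/\tau+(R+2r_1)^2/(2\tau)\le h$. The map $I-F_0V^T$ vanishes on $T$ and has norm at most $3$. So $F_0$ is feasible, and any feasible $F$ satisfies $\|(F-F_0)V^Tw\|\le6h$ on $W$.

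Let $a\in\R^d$ have norm $R/4$, and put $v=F_0a$, so that $\|v\|\le R/2$. By Fact~\ref{fact:reach}(c) and Lemma~\ref{lem:fine}, some landmark $q'$ has $\|q'-q-v\|\le3r_1=R/8$. Then $w=q'-q$ lies in $W$, and $\|V^Tw-a\|\le R/8$. Taking the supremum over $a$ gives
\[
\|F-F_0\|\,R/4\le6h+\|F-F_0\|\,R/8 .
\]
So $\|F-F_0\|\le48R/\tau<1$. It follows that $F$ has rank $d$, and that each unit vector of $T$ is within $48R/\tau$ of the range of $F$. For subspaces of equal dimension, this bounds the distance between the projectors.
\end{proof}

\section{Lower Bounds}

\paragraph{A Manifold Through Random Points.} Parts (a) and (b) of Theorem~\ref{thm:lower} use the same construction. Put $M=\lceil e^{H_0/2}\rceil$ and $D'=D-d$. Fix a smooth even function $\phi$ that vanishes outside $(-2,2)$ and has $\phi'<0$ on $(0,2)$. Define a closed curve in $\R^{4M}$ by
\[
\gamma(s)=\bigl(\phi(s-i)\bigr)_{i\in\mathbb Z/4M\mathbb Z},\qquad s\in\R/4M\mathbb Z,
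\]
with $\phi$ scaled so that $\|\gamma(0)\|=1$. The $M$ vectors $\gamma(4j)$ are orthonormal. The vectors $\gamma(s)$ and $\gamma'(s)$ are supported on a common set of at most four coordinates. We have $\gamma'\ne0$. The curve is injective, because $\gamma(s)$ determines the distances from $s$ to the two nearest integers. Moreover,
\begin{equation}\label{eq:curve}
\dist\bigl(\gamma(s')-\gamma(s),\ \R\gamma'(s)\bigr)\le C\|\gamma(s')-\gamma(s)\|^2
\end{equation}
with $C$ independent of $M$. If $s$ and $s'$ are at least $4$ apart, this holds because the supports are disjoint, so that $\|\gamma(s')-\gamma(s)\|\ge\phi(1/2)$. Otherwise, after a cyclic shift of coordinates, both points lie on the fixed embedded arc $\gamma([0,5])$, and \eqref{eq:curve} follows from Taylor's theorem.

Let $\Gamma\in\R^{D'\times4M}$ have independent $\mathcal N(0,1/D')$ entries. The $8$-sparse unit vectors have Gaussian width at most $C\sqrt{H_0}$. By Fact~\ref{fact:gauss}(c), with probability at least $0.99$ we have $\frac12\|v\|\le\|\Gamma v\|\le2\|v\|$ for all $8$-sparse $v$. Call such a matrix good. For $a=C_2\tau$ with $C_2$ large, let
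\[
\M_\Gamma=\{a\Gamma\gamma(s)\}_s\times\tau\mathbb S^{d-1}\subset\R^{D'}\times\R^d,
\]
where the second factor is replaced by the point $\tau e_1$ if $d=1$. Suppose that $\Gamma$ is good. By \eqref{eq:curve}, the first factor satisfies the inequality of Fact~\ref{fact:reach}(a). So does the second factor, and hence so does the product. Thus $\M_\Gamma$ has reach at least $\tau$. Also $N(\tau)\le CdM$, so $\M_\Gamma\in\mathfrak M(H_0)$. The points $y^{(j)}=(a\Gamma\gamma(4j),\tau e_1)$ have pairwise distances in $(2\tau,3a)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Fix a good $\Gamma$, and take $\xn=y^{(j)}$ with $j$ uniform. An estimate within $\tau$ of $\xn$ identifies $j$. The Kullback--Leibler divergences between the $M$ laws of $x$ are at most $9a^2/(2\sigma^2)$. By Fano's inequality, the probability of error is at least
\[
1-\frac{9a^2/(2\sigma^2)+\log2}{\log M}\ge\frac12 .\qedhere
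\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Now let $\Gamma$ be random, without conditioning on its being good, and again take $j$ uniform. Put $X=a\Gamma\gamma(4j)$. Then $X\sim\mathcal N(0,vI)$ with $v=a^2/D'$. Let $Y$ be the first $D'$ coordinates of $x$, and let $\iota$ be the address of $x$. Let $\xi$ consist of the randomness of the scheme and the last $d$ coordinates of $x$. It is independent of $(\Gamma,j,Y)$.

With probability at least $0.99\cdot\frac23$, the index $j$ can be recovered from $(\Gamma,\xi,\iota)$. Given $\xi$, the variables $(\Gamma,j)\to X\to Y\to\iota$ form a Markov chain. By Fano's inequality,
\begin{equation}\label{eq:fano}
H_0/4\le I(j;\iota\mid\Gamma,\xi)\le I(\Gamma,j;\iota\mid\xi)\le I(X;\iota\mid\xi).
\end{equation}
Fix $\xi$, and put $\varrho=v/(v+\sigma^2)\le C/\lambda$. We can write $X=\varrho Y+Z$, where $Z\sim\mathcal N(0,(1-\varrho)vI)$ is independent of $(Y,\iota)$. With $\mathsf h$ denoting differential entropy, the conditional entropy power inequality \cite[Chapter 2]{egk} states that
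\[
e^{2\mathsf h(X\mid\iota)/D'}\ge e^{2\mathsf h(\varrho Y\mid\iota)/D'}+e^{2\mathsf h(Z)/D'} .
\]
Divide by $2\pi ev$ and use the convexity of the exponential:
\[
e^{-2I(X;\iota)/D'}\ge\varrho\,e^{-2I(Y;\iota)/D'}+1-\varrho\ge e^{-2\varrho I(Y;\iota)/D'} .
\]
So $I(X;\iota)\le\varrho I(Y;\iota)\le\varrho\log S$ for each $\xi$. With \eqref{eq:fano}, this gives $\log S\ge c\lambda H_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
We use Assouad's method with one bump in an unknown direction. Put $D'=\lfloor D/2\rfloor$ and fix $y_0\in\M_0$. Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ near $y_0$ and supported in $B(y_0,r)$, with $\|\nabla\chi\|\le C/r$ and $\|\nabla^2\chi\|\le C/r^2$. Let $h=c_0r^2/\tau$. For $v\in\{\pm1/\sqrt{D'}\}^{D'}$, put $g(y)=h\chi(y)v$ and $\M_v=\{(y,g(y)):y\in\M_0\}$. If $c_0$ is small, then $\|\nabla g\|\le1$ and $\|\nabla^2g\|\le1/(2\tau)$.

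For $y,y'\in\M_0$, let $u$ be the projection of $y'-y$ onto $T_y\M_0$. Then $\|y'-y-u\|\le\|y'-y\|^2/(8\tau)$. The vector $(u,\nabla g(y)u)$ is tangent to $\M_v$, and its distance from $(y'-y,\,g(y')-g(y))$ is at most
\[
\Bigl(\frac1{8\tau}+\frac1{4\tau}+\frac1{8\tau}\Bigr)\|y'-y\|^2=\frac{\|y'-y\|^2}{2\tau}.
\]
By Fact~\ref{fact:reach}(a), $\M_v$ has reach at least $\tau$. Since $\nabla g$ has rank at most one, the Jacobian of $y\mapsto(y,g(y))$ lies in $[1,\sqrt2]$. This gives the bounds on $N(r)$. It also shows that the image of the uniform measure on $\M_0$ satisfies \eqref{eq:density} with $A=2$.

Take $v$ uniform and $\xn=(y_0,hv)$. Reveal to the denoiser the points of $\M_0$ underlying all samples, which can only help it. Put $\Lambda=D\sigma^2\tau^2/r^4\ge1$. By Lemma~\ref{lem:geo}(b), $n\,\E\chi^2\le n2^d/N_0(r)\le\Lambda$. Flipping one sign of $v$ changes the joint law of the training data and the test point by a Kullback--Leibler divergence of
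\[
(n\,\E\chi^2+1)\,\frac{2h^2}{D'\sigma^2}\le2\Lambda\cdot\frac{6c_0^2}\Lambda=12c_0^2 .
\]
By Pinsker's inequality, for small $c_0$ any guess of a given sign is wrong with probability at least $2/5$. Guess the signs from the last $D'$ coordinates of $\widehat x$. The fraction of wrong signs has mean at least $2/5$, so it is at least $1/10$ with probability at least $1/3$. The same then holds for some fixed $v$. On that event the error in these coordinates is at least $h/\sqrt{10}$. These coordinates are normal to $\M_v$ at $\xn$, because $\nabla\chi(y_0)=0$.
\end{proof}

\section{Supporting Results}\label{app:support}

\begin{fact}[Reach]\label{fact:reach}
Let $y,y'\in\M$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item $\|P_y^\perp(y'-y)\|\le\|y'-y\|^2/(2\tau)$. Conversely, a compact submanifold that satisfies this for all pairs has reach at least $\tau$ \cite[Theorem 4.18]{federer}.
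\item $\|P_y-P_{y'}\|\le2\|y-y'\|/\tau$ \cite{blw}.
\item Geodesics have curvature at most $1/\tau$, so $\dist(y+v,\M)\le\|v\|^2/(2\tau)$ for $v\in T_y\M$. If $\|y-y'\|\le\tau/2$, then $d_\M(y,y')\le2\|y-y'\|$ \cite[Propositions 6.1 and 6.3]{nsw}.
\item For $s\le\tau/10$, $\vol(\M\cap B(y,s))\ge(1-s^2/(4\tau^2))^{d/2}\omega_ds^d$ \cite[Lemma 5.3]{nsw}.
\end{enumerate}
\end{fact}

\begin{fact}[Gaussian bounds \cite{vershynin,lmpv}]\label{fact:gauss}
Let $z\sim\mathcal N(0,\sigma^2I)$, and let $G\in\R^{k\times D}$ have independent $\mathcal N(0,1/k)$ entries. The Gaussian width of a set $S$ is $w(S)=\E\sup_{v\in S}\ip gv$, where $g\sim\mathcal N(0,I)$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item For a fixed matrix $F$, a unit vector $v$ and $u>0$, each of the events $\|Fz\|>\sigma\|F\|_F+\sigma\|F\|\sqrt{2u}$ and $\ip vz>\sigma\sqrt{2u}$ has probability at most $e^{-u}$.
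\item $\|G\|\le1+\sqrt{D/k}+\sqrt{2u/k}$ with probability at least $1-e^{-u}$.
\item For $S\subset B(0,s)$ and $u\ge1$, with probability at least $1-2e^{-u}$,
\[
\sup_{v\in S}\bigl|\|Gv\|-\|v\|\bigr|\le C\bigl(w(S)+s\sqrt u\bigr)/\sqrt k .
\]
\end{enumerate}
\end{fact}

\begin{lemma}\label{lem:geo}
Let $y\in\M$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt]
\item If $U$ has orthonormal columns and $\|UU^T-P_y\|\le1/10$, then $\|U^T(a-a')\|\ge\frac12\|a-a'\|$ for all $a,a'\in\M\cap B(y,\tau/10)$.
\item For $s\le\tau/10$, we have $2^{-d}\omega_ds^d\le\vol(\M\cap B(y,s))\le2^d\omega_ds^d$. In particular, $N(\tau)\ge20^{-d}$.
\item For $s\le\tau/10$, an $s$-separated subset of $\M$ has at most $4^dN(s)$ points. If $s\le s'\le\tau/20$, at most $(12s'/s)^d$ of them lie in $B(y,s')$.
\item In a grid of cubes of diameter $s$ in $\R^d$, at most $(Cs'/s)^d$ cubes meet a ball of radius $s'\ge s$.
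\end{enumerate}
\end{lemma}

\begin{proof}
For (a), Fact~\ref{fact:reach}(a,b) gives
\[
\|(I-UU^T)(a'-a)\|\le\|P_a^\perp(a'-a)\|+\|UU^T-P_a\|\,\|a'-a\|\le(0.1+0.3)\|a'-a\| .
\]
By (a), $\M\cap B(y,s)$ is a $2$-Lipschitz image of a subset of a $d$-dimensional ball of radius $s$. Together with Fact~\ref{fact:reach}(d), this gives (b). For (c), apply (b) to the disjoint open balls of radius $s/2$ about the points, and to $B(y,3s'/2)$. For (d), the cubes have volume $(s/\sqrt d)^d$ and lie in a ball of radius $2s'$, and $\omega_dd^{d/2}\le C^d$.
\end{proof}

\begin{lemma}[Comparison with \eqref{eq:old}]\label{lem:compare}
Let $t=d$, and let $\M$ be connected with intrinsic diameter $\diam(\M)\ge\tau$, as in \cite{wang}. Then $H\le Cd\diam(\M)/\tau$. The expression in \eqref{eq:old} is at least $c(\tau/\delta)DH$ if $\epsilon_1\le\diam(\M)$, and at least $cDH$ otherwise.
\end{lemma}

\begin{proof}
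Take a maximal $\tau/100$-separated subset of $\M$, and join two of its points if they are within $3\tau/100$. By Lemma~\ref{lem:geo}(c), the degrees are at most $36^d$. Following a shortest geodesic shows that the graph has diameter at most $C\diam(\M)/\tau$. So it has at most $\exp(Cd\diam(\M)/\tau)$ vertices. By Lemma~\ref{lem:geo}(b), it has at least $N(\tau)$ vertices. This bounds $H$.

If $\epsilon_1\le\diam(\M)$, the first term of \eqref{eq:old} is at least $Dd\diam(\M)/\delta\ge c(\tau/\delta)DH$. For the other case, recall that the vista number in \cite{wang} is the largest covering number, at scale $\tau/160$, of the part of $\M$ within a given distance of one of its affine normal spaces. That distance is at least $\epsilon_1$. If $\epsilon_1>\diam(\M)$, this part is all of $\M$. Lemma~\ref{lem:geo}(b) then gives $\$(\M)\ge80^dN(\tau)\ge\max\{4^d,N(\tau)\}\ge cH$.
\end{proof}

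\end{document}
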